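# Sharp Width Dependence in the Graphon-Signal Analysis of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In "A Note on Graphon-Signal Analysis of Graph Neural Networks", Rauchwerger and Levie proved that message passing neural networks (MPNNs) with multidimensional features are Lipschitz in the cut distance. For $T$ layers, $d$ input channels and width $D$, their constant has order $dD^{2T}$. We determine the worst-case modulus of continuity of the same class for every $d$, every $D$ and every distance, up to factors independent of all three. It follows that 1) the best Lipschitz constant has order $d$ when $T\le2$, 2) for $T\ge3$ it acquires a term $\sqrt D$ divided by an explicit product of iterated logarithms, 3) for $T\ge3$, networks of all widths remain equicontinuous, but their modulus is the reciprocal of a $(T-2)$-times iterated logarithm, and 4) aggregating separately over in- and out-neighbors strictly worsens the width dependence on directed graphs at every depth $T\ge2$.

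## 1 Introduction

Message passing neural networks (MPNNs) accept graphs of every size, so a theory of their stability needs a distance between graphs of different sizes. Levie [11] proposed the cut distance on graphon-signals for this purpose. Rauchwerger and Levie [17] carried the theory over to multichannel signals, to directed and signed graphs, and to networks with readout. In both papers, the generalization and subsampling bounds scale with the Lipschitz constant of the network.

The dependence of this constant on the number of channels was left unsettled. In [11, Theorem 4.1] the constant is described without reference to the hidden dimensions. In [17, Theorems 5.1 and F.9] every map in the network is assumed Lipschitz for both the $\ell^1$ and the $\ell^\infty$ norm, and the constant has order $dD^{2T}$. We find the true order under these hypotheses, as a consequence of matching upper and lower bounds on the whole modulus of continuity.

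- Up to depth two, the best Lipschitz constant is bounded independently of the width. From depth three on it grows as $D^{1/2-o(1)}$, and we identify the lower-order factor. For $T=3$ its order is $d+\sqrt D/(\log D)^{3/2}$.
- For $T\ge3$, forcing all networks of all widths to agree up to $\epsilon$ on two graphs requires a cut distance whose reciprocal is a tower of $T-2$ exponentials with $\Theta(1/\epsilon)$ on top. A distance of this size also suffices.
- With separate in- and out-aggregation on directed graphs, the width already matters at depth two, where the best constant has order $d+\sqrt{\log D}$.

Continuity estimates for MPNNs are also known for transport metrics [5, 15], for the action metric [3], and in a general theory of transferability [12]. A cut-norm estimate for a particular MPNN is used in [16], and [9] studies the cut-distance continuity of higher-order networks. We know of no earlier lower bound on the width dependence for the class of [17].

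Our tools are classical. The link between the cut norm and Grothendieck's inequality is that of Alon and Naor [2]. The dyadic covering argument follows the entropy estimates for convex hulls in [6]. For the directed two-layer case we use the matching theorem of Ajtai, Komlós and Tusnády [1], and adapt the Fourier method of [4]. Hadamard matrices are the standard example separating the cut norm from the $L^1$ norm. Partitions that grow exponentially from level to level appear in the regularity lower bounds of [7, 8].

## 2 Graphon-Signals and Kernel-Signals

We use the spaces of [17]. A *kernel* is a measurable function $W:[0,1]^2\to[-1,1]$. It is a *directed graphon* if it is nonnegative, and a *graphon* if it is also symmetric. A *signal* is a bounded measurable vector-valued function on $[0,1]$. Input signals take values in $[-r,r]^d$.

Pairing input signals with graphons, directed graphons, symmetric kernels and general kernels gives the spaces $\mathcal{WL}_r^d$, $\mathcal{DL}_r^d$, $\mathcal{SL}_r^d$ and $\mathcal{KL}_r^d$, respectively. Throughout, $\mathcal X$ is one of these four.

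We write $\|v\|_p$ for the $\ell^p$ norm of a vector, $W^\top(x,y)=W(y,x)$, and $Wh(x)=\int W(x,y)h(y)\,dy$.

**Definition 2.1 (Cut Distance).** The cut norms of a bounded measurable function $U$ on $[0,1]^2$ and of a signal $f$ with $d$ channels are
$$\|U\|_\square=\sup_{S,S'}\Big|\int_{S\times S'}U\Big|,\qquad \|f\|_\square=\frac1d\sup_S\Big\|\int_Sf\Big\|_1,$$
where the suprema are over measurable sets. The *cut metric* is $d_\square((W,f),(V,g))=\|W-V\|_\square+\|f-g\|_\square$. The *cut distance* $\delta_\square$ is its infimum over measure preserving relabelings of $(V,g)$.

## 3 Message Passing Neural Networks

Fix integers $T,K\ge1$ and reals $L,B,r>0$. The letters $C,c$ denote positive constants that depend only on these five parameters and may change between occurrences. We write $X\asymp Y$ if $cY\le X\le CY$.

**Definition 3.1 (Admissible Map).** A map $F:\mathbb R^a\to\mathbb R^b$ is *admissible* if it is $L$-Lipschitz from $\ell^1$ to $\ell^1$ and from $\ell^\infty$ to $\ell^\infty$, and $\|F(0)\|_\infty\le B$.

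A *message function* has the form $\Phi(u,v)=\sum_{k=1}^K\xi_{k,\rm rec}(u)\odot\xi_{k,\rm trans}(v)$. Here $\odot$ is the entrywise product, and the receivers $\xi_{k,\rm rec}$ and transmitters $\xi_{k,\rm trans}$ are admissible.

**Definition 3.2 (MPNN).** An MPNN computes $f^{(0)}=f$ and, for $1\le t\le T$,
$$f^{(t)}(x)=\mu^{(t)}\Big(f^{(t-1)}(x),\int W(x,y)\,\Phi^{(t)}\big(f^{(t-1)}(x),f^{(t-1)}(y)\big)\,dy\Big),$$
with message functions $\Phi^{(t)}$ and admissible updates $\mu^{(t)}$. We write $\Theta_t(W,f)=f^{(t)}$. The output is $\Theta(W,f)=\psi(\int f^{(T)})$, with $\psi$ admissible. The *width* is the largest dimension of a message or of a feature $f^{(t)}$ with $t\ge1$.

These are the hypotheses of [17, Theorem 5.1]. Outputs are compared there in $\ell^\infty$, and each coordinate of an admissible map is admissible, so we take $\psi$ to be scalar.

The discussion in [17, Section 3], following [18], also describes separate aggregation over the two edge directions. We call an MPNN *bidirectional* if each update receives a second aggregate, computed from $W^\top$ and a second message function. Our results cover both models. Put
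$$s=\begin{cases}2&\text{for bidirectional MPNNs on }\mathcal{DL}_r^d\text{ or }\mathcal{KL}_r^d,\\ 1&\text{in all other cases.}\end{cases}$$
Thus $s$ counts the degrees of a node that the network can see.

## 4 Sharp Graphon-Signal Analysis of MPNNs

### 4.1 The Modulus of Continuity

Let $\mathcal H_D$ be the class of MPNNs of width at most $D$, in either model. For $0<\delta\le1$, define
$$\omega_D(\delta)=\sup\big\{|\Theta(W,f)-\Theta(V,g)|:\ \Theta\in\mathcal H_D,\ \ \delta_\square((W,f),(V,g))\le\delta\big\},$$
where the inputs range over $\mathcal X$. For $x\ge1$, let $\operatorname{Log}x=1+\ln x$, and let $\operatorname{Log}_j$ be its $j$-fold iterate.

**Theorem 4.1.** Let $d,D\ge1$ and $0<\delta\le1$. Put $n=\min\{D,\delta^{-2}\}$ and $q=2+\ln(D/n)$. Then
$$\omega_D(\delta)\asymp\min\{1,d\delta\}+\delta\,\Gamma,$$
where
$$\Gamma=\begin{cases}1&\text{if }T=1\text{ or }(T,s)=(2,1),\\[2pt] \sqrt{\operatorname{Log}n}&\text{if }(T,s)=(2,2),\\[2pt] \dfrac{\sqrt n}{(\operatorname{Log}_{T-2}n)^{1/s}}\displaystyle\prod_{j=1}^{T-2}\min\Big\{1,\sqrt{\frac q{\operatorname{Log}_jn}}\Big\}&\text{if }T\ge3.\end{cases}$$
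The same estimate holds if the difference of outputs is replaced by the signal cut distance $\inf_\phi\|\Theta_T(W,f)-\Theta_T(V,g)\circ\phi\|_\square$, where $\phi$ ranges over relabelings.

The upper bound is proved in Appendix C and the lower bound in Appendix D.

The formula can be read as follows. With zero input signal, the feature of a node after one layer is a function of its $s$ degrees. Each further layer can turn $m$ distinguishable node types into $2^m$ types, at the price of shrinking their separation by the factor $\min\{1,\sqrt{q/m}\}$. Once there are $n$ types, the last layer can detect an $n\times n$ Hadamard pattern in the edges. Such a pattern is at least $\sqrt n$ times smaller in cut norm than in $L^1$.

### 4.2 Optimal Lipschitz Constants

**Corollary 4.2.** The least common Lipschitz constant $L_D^*$ of the networks in $\mathcal H_D$, with respect to $\delta_\square$, satisfies
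$$L_D^*\asymp\begin{cases}d&\text{if }T=1\text{ or }(T,s)=(2,1),\\[2pt] d+\sqrt{\operatorname{Log}D}&\text{if }(T,s)=(2,2),\\[2pt] d+\dfrac{\sqrt D}{(\operatorname{Log}_1D\cdots\operatorname{Log}_{T-2}D)^{1/2}\,(\operatorname{Log}_{T-2}D)^{1/s}}&\text{if }T\ge3.\end{cases}$$
Moreover, each joint map $(W,f)\mapsto(W,\Theta_T(W,f))$ is $CL_D^*$-Lipschitz.

The proof is in Appendix E. The generalization and subsampling bounds [17, Theorems 5.2 and 5.3] therefore hold with a Lipschitz constant of at most $C(d+\sqrt D)$.

The examples that force the width dependence have zero input signal and scalar final node features. Hence the constant in [11, Theorem 4.1] must also depend on the hidden dimensions when vector-valued hidden layers are allowed and $T\ge3$.

### 4.3 Equicontinuity Across All Widths

**Corollary 4.3.** For $0<\delta\le1$,
$$\sup_D\omega_D(\delta)\asymp\min\{1,d\delta\}+\begin{cases}\delta&\text{if }T=1\text{ or }(T,s)=(2,1),\\ \delta\sqrt{\operatorname{Log}(1/\delta)}&\text{if }(T,s)=(2,2),\\ \big(\operatorname{Log}_{T-2}(1/\delta)\big)^{-1/s}&\text{if }T\ge3.\end{cases}$$
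This order is already attained at width $D=\lceil\delta^{-3}\rceil$.

The proof is in Appendix E. In particular, from depth three on there is no width-independent Hölder estimate with any positive exponent.

## 5 Conclusion

We determined how the cut-distance stability of the MPNNs of [17] depends on the input dimension, the width and the distance, on all four graphon-signal and kernel-signal spaces. Width starts to matter at depth three, or at depth two when the network sees both edge directions of a directed graph. We did not optimize the dependence of the implied constants on $T,K,L,B,r$, and we do not claim that the resulting generalization and subsampling rates are optimal.

## A Properties of the Cut Norm and of MPNN Layers

In Appendices A–D, $n$ and $q$ are as in Theorem 4.1. After changes on null sets, all kernels and signals are Borel and obey their bounds everywhere. Put
$$\|v\|_*=D^{-1/q}\|v\|_q,\qquad \mathcal E(U,h)=\int\|Uh(x)\|_\infty\,dx.$$
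The quantity $\mathcal E(U,h)$ is a seminorm in $h$. If $v$ has at most $D$ coordinates, then $\|v\|_*\le\|v\|_\infty$.

**Theorem A.1 (Grothendieck's inequality, see [2]).** For every real matrix $(a_{ij})$ and all vectors $u_i,v_j$ in the unit ball of a Euclidean space,
$$\Big|\sum_{i,j}a_{ij}\langle u_i,v_j\rangle\Big|\le2\max_{\sigma_i,\sigma_j'\in\{\pm1\}}\sum_{i,j}a_{ij}\sigma_i\sigma_j'.$$

**Lemma A.2.** Suppose that $|U|\le2$ and $\|U\|_\square\le2\delta$. For every signal $h$, measurable set $S$ and vector $v$:

(a) $\mathcal E(U,h)\le\int\|Uh(x)\|_2\,dx\le16\delta\sup_y\|h(y)\|_2$.

(b) $\mathcal E(U,\mathbb 1_Sv)\le4\delta\|v\|_\infty$.

(c) $\mathcal E(U,h)\le C\delta\sqrt n\,\sup_y\|h(y)\|_*$.

*Proof.* (a) First let $u$ and $h$ take finitely many values, with $\|u(x)\|_2\le1$. Apply Theorem A.1 to the integrals of $U$ over products of their level sets. The maximum over signs is at most $4\|U\|_\square$, so
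$$\int\langle u(x),Uh(x)\rangle\,dx\le8\|U\|_\square\sup_y\|h(y)\|_2.$$
Uniform approximation removes the finiteness assumption. Now take $u=Uh/\|Uh\|_2$ wherever $Uh\ne0$.

(b) Splitting by sign gives $\int|U\mathbb 1_S|\le2\|U\|_\square$.

(c) If $n=D$, then $q=2$ and this is (a). Otherwise $\delta\sqrt n=1$. Let $\theta=e\sup_y\|h(y)\|_*$, which we may assume is positive. Since $(D/n)^{1/q}\le e$, we have $\|h(y)\|_q^q\le n\theta^q$.

Write $h=h'+h''$, where $h'(y)$ keeps the coordinates of absolute value greater than $\theta$. As $q\ge2$,
$$\|h'(y)\|_2^2\le\theta^{2-q}\|h(y)\|_q^q\le n\theta^2.$$
Thus $\mathcal E(U,h')\le16\theta$ by (a). Also $\mathcal E(U,h'')\le2\theta$, because $|U|\le2$. ∎

Let $J\le2K$ be the number of transmitters in a layer, and denote those of layer $t+1$ by $\xi_{t,1},\dots,\xi_{t,J}$. For a kernel $W$, let $W_j$ be $W$ or $W^\top$, according to the direction in which transmitter $j$ is aggregated.

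**Lemma A.3.** Admissible maps are $L$-Lipschitz from $\ell^p$ to $\ell^p$ for all $1\le p\le\infty$. All features, and all values of receivers and transmitters on them, are bounded by $C$ in $\ell^\infty$. Moreover,
$$f^{(t+1)}(x)=\Psi_t\Big(f^{(t)}(x),\big(W_j(\xi_{t,j}\circ f^{(t)})(x)\big)_{j\le J}\Big),$$
where $\Psi_t$ depends only on the network. On arguments obeying these $\ell^\infty$ bounds, and for every $p$,
$$\|\Psi_t(v,(u_j))-\Psi_t(v',(u'_j))\|_p\le C\Big(\|v-v'\|_p+\sum_j\|u_j-u_j'\|_p\Big).\tag{1}$$

*Proof.* Mollification preserves both Lipschitz bounds. The Jacobian of a mollified admissible map therefore has absolute row and column sums at most $L$. By the Schur test, its $\ell^p$ operator norm is at most $L$. Integrating along segments and passing to the limit gives the first claim.

If $f^{(t)}$ is bounded by $R$, then receivers and transmitters are bounded on it by $B+LR$. So $f^{(t+1)}$ is bounded by $B+L\max\{R,K(B+LR)^2\}$. Induction from $R=r$ gives the second claim.

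Each aggregate is a sum of $K$ terms $\xi_{\rm rec}(v)\odot u_j$. Hence (1) follows from the first two claims and the inequality $\|u\odot v\|_p\le\|u\|_\infty\|v\|_p$. ∎

We next introduce the rates that appear in the proofs. For $x\ge1$, let
$$\gamma(x)=\min\{1,\sqrt{q/x}\},\qquad\rho_1(x)=x^{-1/s},\qquad\rho_{t+1}(x)=\gamma(\operatorname{Log}x)\,\rho_t(\operatorname{Log}x).$$
For $T\ge3$ we have $\Gamma=\sqrt n\,\rho_{T-1}(n)$.

**Lemma A.4.** Each $\rho_t$ is nonincreasing, with $\rho_t(1)=1$. For $x,\lambda\ge1$:

(a) $\gamma(\lambda x)\ge\lambda^{-1}\gamma(x)$ and $\rho_t(\lambda x)\ge\lambda^{-t}\rho_t(x)$.

(b) If $t\ge2$, then $\rho_t(x^\lambda)\ge\lambda^{-t}\rho_t(x)$ and $\rho_t(x)\ge(\operatorname{Log}x)^{-t}$.

(c) $\rho_t(x)\le C\rho_{t+1}(x)$.

*Proof.* Monotonicity, the value at $1$ and the bound on $\gamma$ are immediate. Both $\operatorname{Log}(\lambda x)$ and $\operatorname{Log}(x^\lambda)$ are at most $\lambda\operatorname{Log}x$. This gives (a) by induction, and then the first part of (b).

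By (a), $\gamma(y)\rho_{t-1}(y)\ge y^{-t}$ for $y\ge1$, which gives the second part of (b). Finally,
$$\rho_1(x)\le x^{-1/2}\le C(\operatorname{Log}x)^{-2}\le C\rho_2(x),$$
and the recursion carries this inequality to all $t$. ∎

## B Covering Numbers of Hidden Features

For real $M\ge1$, let $\varepsilon(A,M)$ be the infimum of the radii at which at most $M$ balls of $\|\cdot\|_*$ cover the set $A$. At the cost of doubling the radius, the centers may be taken in $A$.

For a signal $h$ and any kernel $V$, all values of $Vh$ lie in the set
$$Z(h)=\Big\{\int w(y)h(y)\,dy:\ |w|\le1\Big\}.$$

**Theorem B.1 (Dual Sudakov inequality [14], see [10, Section 3.3]).** Let $\|\cdot\|$ be a norm on $\mathbb R^p$, and let $\mathbf g$ be a standard Gaussian vector. For every $\epsilon>0$, the Euclidean unit ball is covered by at most $\exp\big(C(\mathbb E\|\mathbf g\|/\epsilon)^2\big)$ balls of $\|\cdot\|$-radius $\epsilon$, with $C$ absolute.

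**Lemma B.2.** For every signal $h$ and every $m\ge1$,
$$\varepsilon(Z(h),e^m)\le C\gamma(m)\sup_y\|h(y)\|_*.$$

*Proof.* Put $a=\sup_y\|h(y)\|_*$. One ball of radius $a$ covers $Z(h)$.

Let $\Sigma=\int hh^\top$. Since $\int|\langle u,h\rangle|\le(u^\top\Sigma u)^{1/2}$ for all $u$, the set $Z(h)$ lies in the image of the Euclidean unit ball under $\Sigma^{1/2}$. Gaussian moments and Jensen's inequality give
$$\mathbb E\|\Sigma^{1/2}\mathbf g\|_q\le\sqrt q\Big(\sum_j\Sigma_{jj}^{q/2}\Big)^{1/q}\le\sqrt q\Big(\int\|h(y)\|_q^q\,dy\Big)^{1/q}.$$
So $\mathbb E\|\Sigma^{1/2}\mathbf g\|_*\le a\sqrt q$. Apply Theorem B.1 to the norm $\|\Sigma^{1/2}\cdot\|_*$ on the range of $\Sigma$. This yields at most $e^m$ balls of radius $Ca\sqrt{q/m}$. Take the better of the two covers. ∎

**Lemma B.3.** Let $1\le t\le T$. Suppose that $\sup_y\|h(y)\|_*\le1$ and $\varepsilon(h([0,1]),M)\le\rho_t(M)$ for all $M\ge1$. Then $\varepsilon(Z(h),M)\le C\rho_{t+1}(M)$ for all $M\ge1$.

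*Proof.* Put $\beta=\gamma\rho_t$, so that $\rho_{t+1}(M)=\beta(\operatorname{Log}M)$. The function $\beta$ is nonincreasing, and $\beta(\lambda x)\ge\lambda^{-t-1}\beta(x)$ for $\lambda\ge1$.

For $i\ge0$, choose a signal $h_i$ with at most $2^i$ values and $\sup_y\|h(y)-h_i(y)\|_*\le2\rho_t(2^i)$. Let $h_{-1}=0$ and $\Delta_i=h_i-h_{i-1}$. The values of $\Delta_i$ have norm at most $C\rho_t(2^i)$ and span a space of dimension at most $2^{i+1}$. For every integer $I\ge0$,
$$Z(h)\subseteq Z(h-h_I)+\sum_{i=0}^IZ(\Delta_i).$$

By Lemma B.2, $Z(h-h_I)$ is covered by $e^{2^I}$ balls of radius $C\beta(2^I)$. Likewise, $Z(\Delta_i)$ is covered by $e^{2^i}$ balls of radius $C\beta(2^i)$, centered in $Z(\Delta_i)$.

Put $\lambda_i=2^{(t+2)(I-i)}$. Within the span of the values of $\Delta_i$, the volume bound covers each of the latter balls by $(3\lambda_i)^{2^{i+1}}$ balls of radius
$$C\beta(2^i)/\lambda_i\le C2^{-(I-i)}\beta(2^I).$$
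Adding centers gives a cover of $Z(h)$ of radius $C\beta(2^I)$. The logarithm of its size is at most
$$2^I+\sum_{i=0}^I2^i\big(1+2\ln(3\lambda_i)\big)\le C_02^I,$$
where $C_0$ depends only on $T$.

If $M\ge e^{C_0}$, take the largest $I$ with $e^{C_02^I}\le M$. Then $\operatorname{Log}M\le C2^I$, so $\beta(2^I)\le C\beta(\operatorname{Log}M)$. If $M<e^{C_0}$, then $\rho_{t+1}(M)\ge c$, and one ball suffices. ∎

Let $a(x)\in[-1,1]^s$ be the *degree vector* of a kernel $V$. Its coordinates are $a_1(x)=\int V(x,y)\,dy$ and, if $s=2$, $a_2(x)=\int V(y,x)\,dy$.

**Proposition B.4.** Let $\Theta\in\mathcal H_D$, $(V,0)\in\mathcal X$ and $z_t=\Theta_t(V,0)$. Then $z_1=G\circ a$ for a map $G$ on $[-1,1]^s$ that is bounded by $C$ and $C$-Lipschitz in $\ell^\infty$. Moreover, for $1\le t\le T$ and $M\ge1$,
$$\varepsilon(z_t([0,1]),M)\le C\rho_t(M).$$

*Proof.* Each aggregate in the first layer is a coordinate of $a(x)$ times a fixed vector $\Phi(0,0)$, and $\|\Phi(0,0)\|_\infty\le KB^2$. Here we use that the two degrees coincide when $V$ is symmetric. This proves the first claim. Dividing $[-1,1]^s$ into $\lfloor M^{1/s}\rfloor^s$ equal cubes proves the covering bound for $t=1$.

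Assume the bound for some $t<T$, and let $h_j=\xi_{t,j}\circ z_t$. By Lemma A.3 with $p=q$, Lemma B.3 applies to each $h_j/C$.

Put $M'=M^{1/(J+1)}$. Cover the range of $z_t$ by at most $M'$ balls of radius $C\rho_t(M')$, and each $Z(h_j)$ by at most $M'$ balls of radius $C\rho_{t+1}(M')$. By (1), the range of $z_{t+1}$ is a union of at most $M$ sets of diameter at most $C(\rho_t(M')+\rho_{t+1}(M'))$. By Lemma A.4(b) and (c), this is at most $C\rho_{t+1}(M)$. ∎

## C The Upper Bound

Let $\Theta\in\mathcal H_D$ and $d_\square((W,f),(V,g))\le2\delta$. Put
$$e_t=\int\|\Theta_t(W,f)(x)-\Theta_t(V,g)(x)\|_\infty\,dx.$$
We prove that
$$e_T\le C(d+\Gamma)\delta.\tag{2}$$
This implies both upper bounds in Theorem 4.1. Indeed, MPNNs commute with relabelings, the output difference is at most $Le_T$, and the signal cut distance is at most $e_T$. The minimum with $1$ comes from the bound $e_T\le C$ of Lemma A.3.

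**Step 1: Reduction to the zero signal.** For a uniform sign vector $\sigma$, we have $\|v\|_\infty\le\mathbb E|\langle\sigma,v\rangle|$. Also, $\int|\langle\sigma,f-g\rangle|\le2d\|f-g\|_\square$ for every $\sigma$. As in [17], this gives $e_0\le4d\delta$.

Put $U=W-V$. For any signals $h,h'$, we have $W_jh'-V_jh=W_j(h'-h)+U_jh$. So (1) with $p=\infty$ gives
$$e_{t+1}\le Ce_t+C\sum_j\mathcal E\big(U_j,\ \xi_{t,j}\circ\Theta_t(V,g)\big).$$

Let $z_t=\Theta_t(V,0)$. By (1) with $p=2$, the bound $|V|\le1$, and induction,
$$\sup_x\|\Theta_t(V,g)(x)-z_t(x)\|_2\le C\sqrt d.$$
By Lemma A.2(a), replacing $\Theta_t(V,g)$ with $z_t$ therefore costs at most $C\sqrt d\,\delta$. Hence
$$e_T\le Cd\delta+C\sum_{t=0}^{T-1}\sum_j\mathcal E(U_j,\xi_{t,j}\circ z_t).\tag{3}$$

We bound the terms of (3) one at a time. Write $h=\xi_{t,j}\circ z_t$. Transposition preserves the cut norm, so we write $U$ for $U_j$.

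**Step 2: The case $t=0$, and the case $t=s=1$.** If $t=0$, then $h$ is constant, and Lemma A.2(b) gives $\mathcal E(U,h)\le C\delta$.

If $t=1$, Proposition B.4 shows that $h=G\circ a$ for some $G$ that is bounded by $C$ and $C$-Lipschitz in $\ell^\infty$. For $s=1$,
$$h(y)=G(-1)+\int_{-1}^1\mathbb 1_{\{a>u\}}(y)\,G'(u)\,du.$$
Lemma A.2(b) again gives $\mathcal E(U,h)\le C\delta$.

**Step 3: The case $t=1$, $s=2$.** Extend $G$ by reflections to a $C$-Lipschitz function on $\mathbb R^2$ of period $4$ in each variable. Let $G_R$ be its convolution with the product Fejér kernel of order $R=\lceil n\rceil$.

This kernel is a probability density with first absolute moment at most $C(\operatorname{Log}R)/R$. Thus $\|G-G_R\|_\infty\le Cn^{-1/2}$ pointwise, and Lemma A.2(c) gives $\mathcal E(U,(G-G_R)\circ a)\le C\delta$.

Write
$$G_R(u)=c_0+\sum_{0<\|k\|_\infty\le R}c_k\,e^{i\pi\langle k,u\rangle/2},\qquad k\in\mathbb Z^2.$$
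The constant $c_0$ contributes at most $C\delta$. The Fejér multipliers lie in $[0,1]$. So Parseval's identity for the gradient of each channel $l$ gives $\sum_k\|k\|_2^2|c_{k,l}|^2\le C$.

Define the signal
$$\chi(y)=\Big(e^{i\pi\langle k,a(y)\rangle/2}/\|k\|_2\Big)_{0<\|k\|_\infty\le R},$$
regarding each complex channel as two real ones. Then $\|\chi(y)\|_2^2\le C\operatorname{Log}n$. Cauchy–Schwarz in each channel $l$ gives
$$\|U(G_R\circ a-c_0)(x)\|_\infty\le C\|U\chi(x)\|_2.$$
By Lemma A.2(a), we conclude that $\mathcal E(U,h)\le C\delta\sqrt{\operatorname{Log}n}$.

**Step 4: The case $t\ge2$.** Apply Proposition B.4 with $M=n^{1/4}$. We can then write $h=h'+h''$, where $h'$ takes at most $M$ values, all in the range of $h$, and $\sup_y\|h''(y)\|_*\le C\rho_t(M)$. Lemma A.2(b) and (c), followed by Lemma A.4(b), give
$$\mathcal E(U,h)\le C\delta n^{1/4}+C\delta\sqrt n\,\rho_t(n^{1/4})\le C\delta\sqrt n\,\rho_t(n).$$

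For $T\le2$, only Steps 2 and 3 are needed, and they give (2). For $T\ge3$, Lemma A.4(b) and (c) bound every term of the sum in (3) by $C\delta\sqrt n\,\rho_{T-1}(n)=C\delta\Gamma$. ∎

## D The Lower Bound

All networks below have scalar final node features and the readout $\psi(u)=Lu$. The cut distance between two scalar signals is at least the difference of their integrals. So the examples prove both versions of Theorem 4.1.

### D.1 Reductions

Take $W=V=0$ and $g=0$. Let $f$ be constant, with first coordinate $\min\{r,d\delta\}$ and all other coordinates zero. Then $\|f\|_\square\le\delta$.

Let each update return $L$ times the first coordinate of the previous feature. This shows that $\omega_D(\delta)\ge c\min\{1,d\delta\}\ge c\delta$, which settles the cases with $\Gamma=1$. Since $\Gamma\le\sqrt n$, it also settles every bounded range of $n$.

It remains to prove $\omega_D(\delta)\ge c\delta\Gamma$ in the other cases, for $n$ above a suitable constant. We use the zero input signal and networks of the form
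$$z_1(x)=F_1\big(a_1(x)\mathbf 1,\dots,a_s(x)\mathbf 1\big),\qquad z_{t+1}(x)=F_{t+1}\big(Wz_t(x)\big),\tag{4}$$
with output $\int z_T$. Here $a$ is the degree vector of the input kernel, and $\mathbf 1$ is an all-ones vector. Both $\mathbf 1$ and the $z_t$ have at most $D$ coordinates. Each $F_t$ is $C$-Lipschitz in $\ell^1$ and in $\ell^\infty$, with $\|F_t(0)\|_\infty\le C$.

A constant multiple of such a network belongs to $\mathcal H_D$. To see this, use one term in each message function that is needed, and set the others to zero. Take all receivers and the first-layer transmitters to be the constant $B\mathbf 1$. Take the later transmitters to be $L$ times the identity. As functions of the aggregate $u$, let the updates be
$$\kappa_1F_1(u/B^2)\qquad\text{and}\qquad\kappa_{t+1}F_{t+1}\big(u/(BL\kappa_t)\big).$$
These are admissible if the constants $\kappa_1,\kappa_2,\dots$ are chosen successively small enough. The resulting features are $\kappa_tz_t$.

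### D.2 Interpolation and Packing

For a vector $u$ with at least $k$ coordinates, let $\|u\|_{(k)}$ be the average of its $k$ largest absolute coordinates. This is a norm, and
$$\|u\|_{(k)}\le\min\{\|u\|_\infty,\ \|u\|_1/k\}.\tag{5}$$
Separation in this norm lets us meet both Lipschitz constraints at once.

**Lemma D.1.** Let finitely many points $u_i\in\mathbb R^p$ have pairwise $\|\cdot\|_{(k)}$-distances at least $2\theta$, and let $y_i\in[-1,1]^k$. There is a map $F:\mathbb R^p\to[-\theta,\theta]^k$ with $F(u_i)=\theta y_i$ that is $1$-Lipschitz in both $\ell^1$ and $\ell^\infty$.

*Proof.* Put $F(u)=\sum_i(\theta-\|u-u_i\|_{(k)})_+\,y_i$. At most one coefficient is nonzero at each point.

We claim that $\|F(u)-F(u')\|_\infty\le\|u-u'\|_{(k)}$. This is clear if at most one index is involved. If the indices at $u$ and $u'$ are $i\ne j$, the left side is at most
$$2\theta-\|u-u_i\|_{(k)}-\|u'-u_j\|_{(k)}\le\|u-u'\|_{(k)}.$$
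Since $F$ has $k$ coordinates, (5) gives both Lipschitz bounds. ∎

**Lemma D.2.** Let $1\le b\le m\le k$ be powers of two. There are vectors $v_1,\dots,v_m\in\{\pm1\}^{2^bk}$ and a matrix $A\in[-1,1]^{2^m\times m}$ such that the $2^{m+1}$ points
$$\pm\frac1m\sum_jA_{ij}v_j$$
have pairwise $\|\cdot\|_{(k)}$-distances at least $\frac1{12}\sqrt{b/m}$.

*Proof.* Let $m'=m/b$, and let $H$ be a Hadamard matrix of order $m'$. Index the vectors by $(u,j)\in[b]\times[m']$ and their coordinates by $(\sigma,l,l')\in\{\pm1\}^b\times[m']\times[k/m']$. Set
$$v_{(u,j)}(\sigma,l,l')=\sigma_uH_{lj}.$$

The formula $(Ow)_{u,l}=(m')^{-1/2}\sum_jH_{lj}w_{u,j}$ defines an orthogonal map $O$ of $\mathbb R^m$. The coordinate $(\sigma,l,l')$ of $\frac1m\sum w_{u,j}v_{(u,j)}$ equals $\frac{\sqrt{m'}}m\sum_u\sigma_u(Ow)_{u,l}$. For each of the $k$ pairs $(l,l')$, choose the maximizing $\sigma$. Averaging these $k$ coordinates gives
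$$\Big\|\frac1m\sum w_{u,j}v_{(u,j)}\Big\|_{(k)}\ge\sqrt{\frac bm}\,\frac{\|Ow\|_1}m.\tag{6}$$

The symmetric convex set $Q=\{w:\|Ow\|_1\le m/12\}$ has volume
$$(m/6)^m/m!\le(e/6)^m<2^{-m}.$$
Choose the rows $w_1,\dots,w_{2^m}$ of $A$ successively in $[-1,1]^m$. Require $w_i$ to avoid $Q$ and all the sets $\pm w_{i'}+Q$ with $i'<i$. The excluded volume is less than $2\le2^m$, so this is possible.

No difference of two distinct points $\pm w_i$ lies in $Q$, and (6) finishes the proof. ∎

### D.3 A Pair of Layered Graphons

The construction uses the following data:

- a power of two $N\le n$, and a Hadamard matrix $H$ of order $N$;
- positive integers $m_1,\dots,m_T$ with $m_{T-1}=m_T=N$;
- points $\alpha_{i,\sigma}\in[0,1]^s$, for $i\in[m_1]$ and $\sigma=\pm1$;
- matrices $A^{(t)}\in[-1,1]^{m_{t+1}\times m_t}$, for $1\le t\le T-2$.

Put $\eta=\delta\sqrt N\le1$ and $A^{(T-1)}=\eta H$. Divide $[0,1]$ into intervals $X_0,\dots,X_T$ of length $\tau=1/(T+1)$. For $t\ge1$, divide $X_t$ into $2m_t$ equal cells $X_{t,i,\sigma}$.

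For $x\in X_{1,i,\sigma}$ and $y\in X_0$, let $W(x,y)$ be the first coordinate of $\alpha_{i,\sigma}$ and $W(y,x)$ its last coordinate. For $1\le t<T$, $x\in X_{t+1,i,\sigma}$ and $y\in X_{t,j,\sigma'}$, let
$$W(x,y)=W(y,x)=\tfrac12\big(1+\sigma\sigma'A^{(t)}_{ij}\big).$$
Set $W=0$ elsewhere. Define $V$ in the same way, with $A^{(T-1)}$ replaced by zero.

Both kernels take values in $[0,1]$ and are symmetric if $s=1$. Hence $(W,0),(V,0)\in\mathcal X$. They have three further properties.

**(G1)** $\|W-V\|_\square<\delta$. Indeed, the integral of $W-V$ over a product subset of $X_T\times X_{T-1}$ has the form $\frac\eta2u^\top Hu'$, with $|u_i|,|u_j'|\le\tau/(2N)$. Since $H$ has spectral norm $\sqrt N$, its absolute value is at most $\tau^2\delta/8$. The transposed block obeys the same bound.

**(G2)** If $t,t'\ge1$, $|t-t'|=1$ and $x\in X_t$, then $W(x,\cdot)$ and $V(x,\cdot)$ both integrate to $\tau/2$ over $X_{t'}$, because the signs cancel. Thus $W$ and $V$ have the same degree vector. It is constant on each $X_t$ with $t\ge2$, and equals $\tau\alpha_{i,\sigma}+\frac\tau2\mathbf 1$ on $X_{1,i,\sigma}$.

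**(G3)** If a signal $h$ is constant on $X_T$, then $(W-V)h$ vanishes outside $X_T$. If $h$ is also constant on $X_{T-1}$, then $(W-V)h=0$. Both statements follow from (G2).

### D.4 Three or More Layers

**Parameters.** Assume that $n\ge2^T$. Let $N$ be the largest power of two that is at most $2^{-T}n$. Let $b$ be the largest power of two that is at most $1+\frac1T\log_2(D/n)$. Then
$$N\ge cn,\qquad b\ge cq,\qquad2^{bT}N\le D.$$

Start from $m_{T-1}=D_{T-1}=N$. For $t=T-2,\dots,1$, let $m_t\ge1$ be the least power of two with $2^{m_t}\ge m_{t+1}$, and put
$$b_t=\min\{b,m_t\},\qquad D_t=2^{b_t}D_{t+1}.$$
Then $m_t\le3\operatorname{Log}m_{t+1}$ and $b_t\le m_t\le N\le D_{t+1}\le D_t\le D$.

For $t\le T-2$, apply Lemma D.2 to $(b_t,m_t,D_{t+1})$. Call the resulting vectors $v_j^{(t)}\in\{\pm1\}^{D_t}$, and let $A^{(t)}$ consist of the first $m_{t+1}$ rows of the resulting matrix. Let $v_j^{(T-1)}$ be the $j$th column of $H$.

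Choose the points $\alpha_{i,\sigma}$ from a grid, with pairwise $\ell^\infty$-distances at least $cm_1^{-1/s}$. These data define $W$ and $V$.

**The hidden layers.** We choose $F_1,\dots,F_{T-1}$ in (4) so that, for each $1\le t\le T-1$:

1. $z_t$ is the same on the inputs $W$ and $V$;
2. $z_t$ is constant on each $X_{t'}$ with $t'>t$;
3. $z_t=\sigma\theta_tv_i^{(t)}$ on $X_{t,i,\sigma}$, where $c\rho_t(m_t)\le\theta_t\le1$.

For $t=1$, take $\mathbf 1\in\mathbb R^{D_1}$. Note that $\|(a_1\mathbf 1,\dots,a_s\mathbf 1)\|_{(D_1)}=\|a\|_\infty$. By (G2), the inputs of $F_1$ on the cells of $X_1$ are $cm_1^{-1/s}$-separated in this norm. Lemma D.1 supplies $F_1$ with property 3. Properties 1 and 2 follow from (G2).

Suppose that the properties hold for some $t\le T-2$. By (G3), $Wz_t=Vz_t$. By (G2), this signal is constant on each $X_{t'}$ with $t'>t+1$. So properties 1 and 2 hold at $t+1$ for any choice of $F_{t+1}$.

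On the cell $X_{t+1,i,\sigma}$,
$$Wz_t=u_t+\frac{\tau\theta_t}2\cdot\frac\sigma{m_t}\sum_jA_{ij}^{(t)}v_j^{(t)}.$$
Here $u_t$ is the contribution of $X_{t+2}$, which does not depend on $(i,\sigma)$. By Lemma D.2, these points are $2\theta_{t+1}$-separated in $\|\cdot\|_{(D_{t+1})}$, where
$$\theta_{t+1}=\frac\tau{48}\sqrt{b_t/m_t}\;\theta_t.$$
Lemma D.1 supplies a map $F_{t+1}$ that sends them to $\sigma\theta_{t+1}v_i^{(t+1)}$.

Finally, $b\ge cq$, the bound $m_t\le3\operatorname{Log}m_{t+1}$, and Lemma A.4(a) give
$$\theta_{t+1}\ge c\gamma(m_t)\rho_t(m_t)\ge c\rho_{t+1}(m_{t+1}).$$
This completes the induction.

**The last layer.** Take $F_T(u)=\|u\|_\infty$, which is $1$-Lipschitz in both norms. By (G3), the final features on $W$ and $V$ agree outside $X_T$.

On $X_{T,i,\sigma}$ we have $Vz_{T-1}=0$, whereas
$$Wz_{T-1}=\frac{\tau\eta\theta_{T-1}}2\cdot\frac\sigma N\sum_jH_{ij}v_j^{(T-1)}.$$
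Since $HH^\top=NI$, the vector $\frac1N\sum_jH_{ij}v_j^{(T-1)}$ is the $i$th standard basis vector. The two outputs therefore differ by
$$\tfrac12\tau^2\eta\,\theta_{T-1}\ge c\delta\sqrt N\,\rho_{T-1}(N)\ge c\delta\sqrt n\,\rho_{T-1}(n)=c\delta\Gamma.$$
Together with (G1), this proves the lower bound for $T\ge3$.

### D.5 Two Bidirectional Layers on Directed Graphons

**Theorem D.3 (Ajtai–Komlós–Tusnády [1]).** Let $P_1,\dots,P_N,Q_1,\dots,Q_N$ be independent uniform points in $[0,1]^2$. There is an absolute constant $c>0$ such that, for all large $N$,
$$\mathbb E\min_\pi\sum_j\|P_j-Q_{\pi(j)}\|_2\ge c\sqrt{N\ln N},$$
where $\pi$ ranges over the permutations of $[N]$.

By Kantorovich–Rubinstein duality, this minimum equals the maximum of $\sum_j(\varphi(P_j)-\varphi(Q_j))$ over $1$-Lipschitz functions $\varphi:\mathbb R^2\to\mathbb R$ with $\varphi(0)=0$.

Let $T=s=2$, and let $N$ be the largest power of two that is at most $n$. For each fixed $i$, exchanging $P_j$ and $Q_j$ whenever $H_{ij}=-1$ preserves the joint law of the points. Averaging over $i$, we obtain a realization of the points and such functions $\varphi_1,\dots,\varphi_N$ with
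$$\frac1N\sum_iS_i\ge c\sqrt{N\ln N},\qquad\text{where }S_i=\sum_jH_{ij}\big(\varphi_i(P_j)-\varphi_i(Q_j)\big).$$

Use the directed graphons of Section D.3 with $\alpha_{j,+1}=P_j$ and $\alpha_{j,-1}=Q_j$. For $u,u'\in\mathbb R^N$ with coordinate means $\bar u,\bar u'$, put
$$F_1(u,u')=\Big(\varphi_i\big(\bar u/\tau-\tfrac12,\ \bar u'/\tau-\tfrac12\big)\Big)_{i\le N}.$$
Since $|\bar u|\le\min\{\|u\|_\infty,\|u\|_1/N\}$, this map is $C$-Lipschitz in both norms. Also $\|F_1(0)\|_\infty\le C$.

By (G2), $z_1$ is the same for $W$ and $V$. It is constant on $X_2$ and equals $(\varphi_i(\alpha_{j,\sigma}))_{i\le N}$ on $X_{1,j,\sigma}$. On $X_2$, the signal $Vz_1$ is a constant vector $u_0$ with $\|u_0\|_\infty\le C$. Take $F_2(u)=\|u-u_0\|_\infty$.

By (G3), the final features on $W$ and $V$ agree outside $X_2$. On $X_{2,i,\sigma}$ the final feature for $V$ is zero. For $W$ it is at least the absolute value of the $i$th coordinate of $(W-V)z_1$, namely $\tau\eta|S_i|/(4N)$. The outputs therefore differ by at least
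$$\frac{\tau^2\eta}{4N}\cdot\frac1N\sum_i|S_i|\ge c\delta\sqrt{\ln N}\ge c\delta\sqrt{\operatorname{Log}n}.$$
This completes the proof of Theorem 4.1. ∎

**Remark D.4.** The inequality in (G1) is strict, and each network is continuous in the cut distance. Simple graphs are dense among graphons [13], and simple directed graphs are dense among directed graphons [17, Section 4.4]. Hence all the lower bounds are also attained on finite unweighted graphs.

## E Lipschitz Constants and Equicontinuity

*Proof of Corollary 4.2.* Let $\Lambda$ denote the claimed order, and put $\delta_0=\min\{1/d,D^{-1/2}\}$. For $\delta\le\delta_0$ we have $n=D$, $q=2$ and $\gamma(x)\asymp x^{-1/2}$. Thus $d+\Gamma\asymp\Lambda$, and Theorem 4.1 gives
$$L_D^*\ge\omega_D(\delta_0)/\delta_0\ge c\Lambda.$$

For the converse, note that $\mathcal X$ is convex. Divide the segment between two inputs into pieces of $d_\square$-length at most $\delta_0$, and apply (2) to each piece. This gives
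$$\int\|\Theta_T(W,f)(x)-\Theta_T(V,g)(x)\|_\infty\,dx\le C\Lambda\,d_\square((W,f),(V,g))$$
for all inputs. The readout and the joint map are therefore $C\Lambda$-Lipschitz in the cut metric. Taking the infimum over relabelings gives the same bounds in the cut distance. ∎

*Proof of Corollary 4.3.* The function $\omega_D(\delta)$ is nondecreasing in $D$, so we may assume that $D\ge\delta^{-2}$. Then $n=\delta^{-2}$, and $\operatorname{Log}_jn\asymp\operatorname{Log}_j(1/\delta)$ for $j\ge1$.

Each minimum in the product in Theorem 4.1 is at most $1$, which gives the upper bound. If $D\ge\delta^{-3}$, then $q\ge\frac12\operatorname{Log}n\ge\frac12\operatorname{Log}_jn$. So each minimum is at least $1/\sqrt2$, which gives the lower bound. ∎

## F Notations

$[m]$: the set $\{1,\dots,m\}$.

$T,d,D$: depth, input dimension and width.

$s$: number of degrees of a node visible to the network (Section 3).

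$\omega_D,\ n,\ q,\ \Gamma$: the modulus of continuity and the parameters of Theorem 4.1.

$\operatorname{Log}_j$: the $j$-fold iterate of $x\mapsto1+\ln x$.

$\|\cdot\|_*,\ \mathcal E(U,h),\ \gamma,\ \rho_t$: normalized $\ell^q$ norm, aggregation error and rate functions (Appendix A).

$\varepsilon(A,M),\ Z(h),\ a(x)$: covering radius, set of possible aggregates of $h$, and degree vector (Appendix B).

$\|\cdot\|_{(k)}$: average of the $k$ largest absolute coordinates (Section D.2).
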